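# THE SPEED OF A FAMILY OF OPTIMIZATION METHODS

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyer showed that, under compactness, an accumulation point of a strictly monotone algorithm is a fixed point if the underlying point-to-set mapping is continuous there. This theorem is sharpened for algorithms whose subproblems supply multipliers that bound a Lagrangian globally. The main case is successive linearization for a smooth concave objective on a bounded set defined by finitely many linear and smooth reverse-convex constraints.

With no continuity hypothesis, the limiting value belongs to a fixed finite set, and the whole sequence converges for almost every linear perturbation of the objective. If the accumulation points satisfy a Slater-type condition, the values converge superlinearly, and quadratically when the gradients are Lipschitz. No second-order, isolation or Kurdyka–Łojasiewicz hypothesis is used. The number of steps with gap at least ε and multipliers below a given bound is polylogarithmic in 1/ε. For polynomial data it is logarithmic, with no condition on the multipliers and a constant independent of the coefficients. Finally, a penalty variant converges R-superlinearly to a Kuhn–Tucker point without any constraint qualification.

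## 1. Multipliers and Monotone Algorithms

The analysis of algorithms by means of point-to-set mappings goes back to Zangwill [1] and Meyer [2]. We follow the notation of [2] and the numbering of its 1968 version. To each point $y$ of a set $G$ is assigned a set $\Omega(y)\subset G$, and $M(y)$ is the non-empty set of minimizers of a continuous function $f(\cdot,y)$ over $\Omega(y)$. A continuous function $\varphi$ is assumed to have the *strict monotonicity property*: if $y\notin M(y)$, then $\varphi(y')<\varphi(y)$ for all $y'\in M(y)$. The algorithm is:

(a) Take any $y_0\in G$.

(b) Take $y_{i+1}\in M(y_i)$, with $y_{i+1}=y_i$ whenever this is possible.

Theorem 1.6 of [2] states that, under compactness, an accumulation point $y^*$ at which $\Omega$ is continuous satisfies $y^*\in M(y^*)$. It does not say what happens where $\Omega$ is discontinuous, how fast the algorithm is, or whether the sequence converges. We will treat these questions for algorithms with one additional property. Examples in section 2 show that some such restriction is needed.

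Let $X$ be a compact metric space, let $\varphi:X\to E^1$ and $u:X\to E^m$ be continuous, and let $G=\{z\in X\mid u(z)\ge0\}$. Given a sequence $\{y_i\}\subset G$ and vectors $\lambda_i\ge0$ in $E^m$, put $e_i:=\lambda_i\cdot u(y_i)$. The $\lambda_i$ will be called *certificates of order* $s\geq 1$ if each has at most $s$ non-zero components and, for some $\eta_i\to0$,

$$\varphi(y_{i+1})\le\varphi(y_i)-e_i, \tag{1}$$

$$\varphi(z)-\lambda_i\cdot u(z)\le\varphi(y_i)-e_i+\eta_i\qquad\text{for all } z\in X. \tag{2}$$

They are *exact* if $\eta_i=0$ for all $i$. By (1), $\varphi(y_i)$ decreases to a limit $\varphi^*$ and $e_i\to0$. We write $r_i:=\varphi(y_i)-\varphi^*$.

Let $N:=\sum_{q\le s}\binom mq$ be the number of sets $J\subset\{1,\dots,m\}$ with at most $s$ elements. For each such set define

$$K_J:=\{z\in X\mid u_j(z)\le0\text{ for } j\in J\},$$

in which the inequalities are reversed. If $K_J$ is non-empty, let $v_J$ be the *maximum* of $\varphi$ over it. A point of $G$ is *basic* if it maximizes $\varphi$ over some $K_J$.

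**LEMMA 1.1:** If $\{y_i\}$ has certificates of order $s$, every accumulation point $y^*$ is basic.

PROOF: Choose a subsequence converging to $y^*$ along which the $\lambda_i$ have the same support $J'$, and let $J=\{j\in J'\mid u_j(y^*)=0\}$. Then $y^*\in K_J$. For $j\in J'\setminus J$ we have $\lambda_{ij}\to0$, because $\lambda_{ij}u_j(y_i)\le e_i$. If $z\in K_J$, then (2) gives

$$\varphi(z)\le\varphi(y_i)+\eta_i+\sum_{j\in J'\setminus J}\lambda_{ij}u_j(z),$$

and the right side tends to $\varphi(y^*)$. ∎

**LEMMA 1.2:** Suppose that the certificates are bounded on an infinite set $I$ of indices, and let $0<\theta<1$. Then $e_i\ge\theta r_i$ for all large $i\in I$.

PROOF: Otherwise there is a subsequence along which $e_i<\theta r_i$ and $\lambda_i\to\lambda^*$. Passing to the limit in (2), we obtain $\varphi(z)-\varphi^*\le\lambda^*\cdot u(z)$ for every $z\in X$. In particular, $r_i\le\lambda^*\cdot u(y_i)$.

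Far enough along the subsequence, $\lambda_i\ge\theta\lambda^*$. This follows from convergence in the components where $\lambda^*$ is positive, and from non-negativity in the others. Since $u(y_i)\ge0$, we get $e_i\ge\theta\lambda^*\cdot u(y_i)\ge\theta r_i$, a contradiction. ∎

The next result is not asymptotic.

**LEMMA 1.3:** Let the certificates be exact and of order $s$. Let $U$ and $\Lambda$ be positive, with $u_j(y_i)\le U$ for all $i,j$, and let $0<\varepsilon\le\Lambda U$. The number of indices with $e_i\ge\varepsilon$ and $\|\lambda_i\|_\infty\le\Lambda$ is at most

$$N\left(1+2\log_2\frac{2s\Lambda U}{\varepsilon}\right)^{s}. \tag{3}$$

PROOF: Consider only the indices in question. Form $\nu_i$ from $\lambda_i$ by replacing the components smaller than $e_i/(2sU)$ by zero and then dividing by $\sqrt{e_i}$. For $k<l$, apply (2) with $i=l$ and $z=y_k$. The discarded components contribute at most $e_l/2$, so

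$$\varphi(y_k)-\varphi(y_l)+\tfrac12e_l\le\sqrt{e_l}\;\nu_l\cdot u(y_k).$$

In particular, $\nu_l\cdot u(y_k)>0$.

The non-zero components of each $\nu_i$ lie between $\sqrt\varepsilon/(2sU)$ and $\Lambda/\sqrt\varepsilon$. Cover this range by at most $1+2\log_2(2s\Lambda U/\varepsilon)$ disjoint intervals of the form $[t,\sqrt2\,t)$. Put two indices in the same class if their vectors $\nu$ have the same support and corresponding non-zero components lie in the same interval. The number of classes is bounded by (3).

If $k<l$ are in the same class, then $\nu_l\cdot u(y_k)<\sqrt2\,\nu_k\cdot u(y_k)\le\sqrt{2e_k}$, and hence

$$\varphi(y_k)-\varphi(y_l)+\tfrac12e_l<\sqrt{2e_ke_l}. \tag{4}$$

By (1), the left side is at least $e_k+\frac12e_l\ge\sqrt{2e_ke_l}$. Thus no class contains two indices. ∎

The three lemmas give our counterpart of Meyer's theorem. No continuity of $\Omega$ is assumed in it.

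**THEOREM 1.4:** Suppose that every sequence generated by the algorithm has certificates of order $s$.

(i) Every accumulation point is basic, so that $\varphi^*$ is one of at most $N$ numbers $v_J$ that do not depend on $y_0$. If the algorithm is restarted from an accumulation point $y^*$ whenever $y^*\notin M(y^*)$, then a point with $y^*\in M(y^*)$ is reached after at most $N$ runs.

(ii) Along any subsequence on which the certificates are bounded, $r_{i+1}=o(r_i)$.

(iii) If the certificates are exact, the bound of lemma 1.3 holds.

PROOF: By strict monotonicity each restart lowers the limiting value, so (i) follows from lemma 1.1. Lemma 1.2 and (1) give $r_{i+1}\le(1-\theta)r_i$ eventually, for each $\theta<1$, and this is (ii). Part (iii) is lemma 1.3. ∎

The use of reversed constraints to describe the solutions of reverse-convex programs is due to Ueing [3] and to Hillestad and Jacobsen [4], from whom the word "basic" is borrowed. Lemma 1.1 also covers accumulation points that are not stationary. Lemmas 1.2 and 1.3 have predecessors for Newton's method in one variable. These are the superlinear convergence of Dinkelbach's method [5] and Radzik's inequality (see [6, Lemma 3.1]). In one variable the slopes change monotonically, whereas nothing of the kind is assumed here of the vectors $\lambda_i$.

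## 2. An Application: Linearization of Reverse-Convex Programs

We now study the problem

$$\text{I:}\qquad\text{minimize }\varphi(z)\quad\text{subject to } z\in F:=\{z\in E^n\mid u(z)\ge0\}.$$

Here $\varphi$ is concave, $u_1,\dots,u_m$ are convex, and all are continuously differentiable on $E^n$. The affine constraints define a polyhedron $S$. This is the problem of [2, section 2] with a polyhedral $S$ and a concave objective.

For $y\in F$ let $\Gamma(y):=\{z\mid u(y)+u'(y)(z-y)\ge0\}$, so that $y\in\Gamma(y)\subset F$. For fixed $\sigma\ge0$ consider the subproblem

$$L_\sigma(y):\qquad\text{minimize }\varphi'(y)z+\tfrac\sigma2\|z-y\|^2\quad\text{subject to } z\in\Gamma(y).$$

**Method $B_\sigma$:**

(a) Take any $y_0\in F$.

(b) Let $y_{i+1}$ solve $L_\sigma(y_i)$, with $y_{i+1}=y_i$ whenever this is possible.

Method $B_0$ is Meyer's method B, and for affine $\varphi$ it is the method of Rosen [7]. It solves one linear program per step. Whatever the value of $\sigma$, a point $y$ solves $L_\sigma(y)$ exactly when it is a Kuhn–Tucker (K-T) point of I. Equivalently, the *gap*

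$$e(y):=\sup_{z\in\Gamma(y)}\varphi'(y)(y-z)$$

is zero.

We consider only sequences that are well defined and bounded, which is automatic if $F$ is bounded. For $X$ we take a closed ball containing the sequence, and containing $F$ if $F$ is bounded. We put $s=\min(m,n)$.

Write $h_i=y_{i+1}-y_i$. The constraints of the subproblem are linear, so there is $\lambda_i\ge0$ with

$$\varphi'(y_i)+\sigma h_i^T=\lambda_i\cdot u'(y_i),\qquad\lambda_i\cdot\big(u(y_i)+u'(y_i)h_i\big)=0. \tag{5}$$

By Carathéodory's theorem we may choose $\lambda_i$ so that the gradients $u_j'(y_i)$ with $\lambda_{ij}>0$ are linearly independent, and we always do so.

Call $y\in F$ *regular* if some $z\in\Gamma(y)$ satisfies strictly the linearization of every non-affine constraint. Both of the conditions given in [2] for continuity of $\Gamma$, linear independence and positive linear independence, imply regularity.

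**LEMMA 2.1:** The $\lambda_i$ are certificates of order $s$. If $\sigma=0$, they are exact and $e_i=e(y_i)$. If a subsequence converges to a regular point $y^*$, then the $\lambda_i$ are bounded along it and $y^*$ is a K-T point.

PROOF: Multiplying the first equation of (5) by $h_i$ gives $\varphi'(y_i)h_i=-e_i-\sigma\|h_i\|^2$. Hence $e_i=e(y_i)$ if $\sigma=0$, and by concavity

$$\varphi(y_{i+1})\le\varphi(y_i)-e_i-\sigma\|h_i\|^2. \tag{6}$$

This proves (1) and shows that $\sigma h_i\to0$. The function $\Phi_i:=\varphi-\lambda_i\cdot u$ is concave and has gradient $-\sigma h_i^T$ at $y_i$. Therefore (2) holds with $\eta_i=\sigma\|h_i\|\operatorname{diam}X$.

Suppose that $y_i\to y^*$ and $\|\lambda_i\|\to\infty$ along a subsequence. We may assume that the support of $\lambda_i$ is constant and that $\lambda_i/\|\lambda_i\|\to\mu$. Then $\mu\cdot u'(y^*)=0$ by (5), and $\mu\cdot u(y^*)=0$ because $e_i$ is bounded. Thus $\mu\cdot(u(y^*)+u'(y^*)(z-y^*))=0$ for every $z$. By regularity, $\mu$ vanishes on the non-affine constraints. It is then a non-trivial dependence among the constant gradients of the affine constraints in the support, contrary to the choice of $\lambda_i$.

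So the multipliers are bounded. Any limit $\lambda^*$ of them satisfies $\varphi'(y^*)=\lambda^*\cdot u'(y^*)$ and $\lambda^*\cdot u(y^*)=0$. ∎

Strict monotonicity follows from concavity. Thus theorem 1.4 applies to method $B_\sigma$ whenever $F$ is bounded.

EXAMPLE: Minimize $z$ subject to $z^2\ge0$ and $-1\le z\le1$, using method $B_0$ with $y_0=1$. Then $y_i=2^{-i}$. The limit $0$ is basic but is not a K-T point, and one restart reaches $-1$. If the lower bound $-1$ is changed to $0$, then $\Gamma$ is continuous on $F$ and the iterates are the same. Hence continuity cannot replace regularity in the next theorem.

**THEOREM 2.2:** Let $\{y_i\}$ be a bounded sequence generated by method $B_\sigma$.

(i) If all accumulation points are regular, then $r_{i+1}=o(r_i)$. If in addition $\varphi'$ and $u'$ are locally Lipschitz, then $r_{i+1}=O(r_i^2)$.

(ii) If $\sigma>0$ and one accumulation point $y^*$ is regular, then the whole sequence converges to the K-T point $y^*$, and $\|y_i-y^*\|^{1/i}\to0$. If in addition $\varphi'$ and $u'$ are locally Lipschitz, then $\|y_{i+1}-y^*\|=O(\|y_i-y^*\|^2)$.

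PROOF: In case (i) the multipliers are bounded by lemma 2.1, and lemma 1.2 gives $r_{i+1}=o(r_i)$.

Now let the derivatives be locally Lipschitz. Apply lemma A.1 of the Appendix to the concave functions $\varphi-\varphi^*,-u_1,\dots,-u_m$ at each accumulation point. Since these points form a compact set, there are a constant $\kappa$ and, for large $i$, points $z_i\in F$ with

$$\varphi(z_i)\le\varphi^*,\qquad\|z_i-y_i\|\le\kappa r_i.$$

The gradients of the $\Phi_i$ have a common Lipschitz constant $2K$ on a ball containing all these points. Thus

$$\varphi^*\ge\Phi_i(z_i)\ge\Phi_i(y_i)-\sigma\|h_i\|\kappa r_i-K\kappa^2r_i^2.$$

By (6), $\Phi_i(y_i)\ge\varphi(y_{i+1})+\sigma\|h_i\|^2$. Using $\|h_i\|\kappa r_i\le\frac12(\|h_i\|^2+\kappa^2r_i^2)$, we obtain

$$r_{i+1}+\tfrac\sigma2\|h_i\|^2\le\left(K+\tfrac\sigma2\right)\kappa^2r_i^2. \tag{7}$$

This proves (i).

In case (ii) there is $\delta>0$ such that $r_{i+1}\le r_i/4$ for all large $i$ with $\|y_i-y^*\|\le\delta$. Otherwise a subsequence converging to $y^*$ would contradict lemmas 2.1 and 1.2. Also $\|h_i\|\le\sqrt{r_i/\sigma}$ by (6).

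Choose a large $i$ with $\|y_i-y^*\|+2\sqrt{r_i/\sigma}\le\delta$. By induction all later iterates stay within $\delta$ of $y^*$, and their steps are bounded by a geometric series. Hence $y_k\to y^*$ and $\|y_k-y^*\|\le2\sqrt{r_k/\sigma}$ for $k\geq i$. Part (i) now gives $\|y_k-y^*\|^{1/k}\to0$.

In the Lipschitz case, (7) gives $\|h_k\|=O(r_k)$. Therefore

$$\|y_{k+1}-y^*\|=O(r_{k+1})=O(r_k^2)=O(\|y_k-y^*\|^2).\qquad ∎$$

The iterates of the unmodified method can often be shown to converge without regularity.

**THEOREM 2.3:** Let $F$ be bounded and $\sigma=0$.

(i) For almost every $c\in E^n$, every sequence generated for the objective $\varphi(z)+c\cdot z$ converges.

(ii) If every non-affine $u_j$ is strictly convex, then a sequence generated for $\varphi$ converges, provided that none of its accumulation points is a K-T point for minimizing $\varphi$ over $S$ alone.

PROOF: (i) For non-empty $K_J$, the function $v_J(c)=\max_{z\in K_J}(\varphi(z)+c\cdot z)$ is finite and convex, and every maximizer is a subgradient of it. For almost every $c$ all the $v_J$ are differentiable, so that $\nabla v_J(c)$ is the only maximizer.

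A locally Lipschitz function has zero gradient almost everywhere on its zero set. Hence, for almost every $c$, the equality $v_J(c)=v_{J'}(c)$ implies $\nabla v_J(c)=\nabla v_{J'}(c)$. For such $c$, basic points with the same objective value coincide. By lemma 1.1 there is only one accumulation point.

(ii) There is $\gamma>0$ such that, for each large $i$, some non-affine constraint has $\lambda_{ij}\ge\gamma$. Otherwise the non-affine multipliers would tend to zero along a convergent subsequence. The remaining multipliers would be bounded, by linear independence, and the limit of (5) would give a K-T point over $S$.

For such an index $j$,

$$0\le u_j(y_i)-u_j(y_{i-1})-u_j'(y_{i-1})h_{i-1}\le u_j(y_i)\le e_i/\gamma.$$

Strict convexity and compactness imply $h_i\to0$, so the set of accumulation points is connected.

Let $y^*$ be one of them. Choose the subsequence in the proof of lemma 1.1 so that $j$ is also constant. Then $j\in J$. If $z\ne y^*$ were another maximizer over $K_J$, the midpoint $w$ of $y^*$ and $z$ would lie in $K_J$, with $u_j(w)<0$ and $\varphi(w)\ge\varphi^*$. But the limit of (2) gives $\varphi(w)\le\varphi^*+\gamma u_j(w)$. So $y^*$ is the only maximizer over $K_J$. There are thus at most $N$ accumulation points, and by connectedness only one. ∎

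Some objectives must be excluded. If $z_1$ is minimized over $[0,2]^2$ subject to $z_1^2\ge1$, starting at $(2,0)$, the second coordinate may alternate between $0$ and $2$ forever.

We next count steps.

**THEOREM 2.4:** Let $\{y_i\}$ be a bounded sequence generated by method $B_0$. No regularity is assumed.

(i) With $U,\Lambda,\varepsilon$ as in lemma 1.3, the number of indices with $e(y_i)\ge\varepsilon$ and $\|\lambda_i\|_\infty\le\Lambda$ is bounded by (3).

(ii) Suppose that $F$ is bounded and that $\varphi$ and the $u_j$ are polynomials of degree at most $d$, where $d\ge2$. Let $0<\varepsilon\le R:=\varphi(y_0)-\min_F\varphi$. Then the number of indices with $e(y_i)\ge\varepsilon$ is at most

$$N\,d^{Cn}\big(1+\log_2(R/\varepsilon)\big),$$

and $r_{i+1}\le(1-d^{-Cn})r_i$ for all large $i$. Here $C$ is an absolute constant.

PROOF: Part (i) follows from lemmas 1.3 and 2.1. For (ii), see the Appendix. ∎

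If $\|\lambda_i\|_\infty>\Lambda$, division of (5) by $\|\lambda_i\|_\infty$ shows that $y_i$ satisfies the Fritz John conditions with error $O(1/\Lambda)$. Take $\Lambda=1/\varepsilon$ in (i). It follows that $O(\log^s(1/\varepsilon))$ linear programs always produce a point with gap below $\varepsilon$ or with Fritz John error $O(\varepsilon)$.

Two examples in the Appendix concern sharpness. When the dimension is unrestricted, the exponent $s=m$ in (i) cannot be lowered. In (ii), the factor $d^{Cn}$ cannot be replaced by $d^{o(n)}$ in the asymptotic ratio.

These theorems may be compared with earlier work as follows.

- **Convergence of the whole sequence.** Meyer [8] obtained it by assuming finiteness properties of the set of fixed points. Bolte and Pauwels [9], Yu, Pong and Lu [10], and Xu, Li and Pong [11] treat much wider classes of problems. They use strongly convex subproblems and the Kurdyka–Łojasiewicz property, and their rates depend on its exponent. Theorems 2.2 and 2.3 do not assume that property.
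- **Quadratic convergence.** For linearization methods it is classically derived from an assumption of strong uniqueness [12] or weak sharp minimality [13]. In theorem 2.2 the accumulation points are not assumed to be isolated, to be local minima, or to have unique multipliers.
- **Number of steps.** The best earlier bound known to us for method B is $O(R/\varepsilon)$, due to Yurtsever and Sra [14, Theorem 4.1]. It is independent of $m$ and $n$ and allows any closed convex $S$. Theorem 2.4 improves its dependence on $\varepsilon$ exponentially for polyhedral $S$ and fixed $m$ and $n$, under the conditions stated there.

Superlinear convergence does not extend to the full setting of [2]. If $S$ is the curved set $\{2z_1^2\le z_2\le2\}$, there is no other constraint, and $\varphi=z_2-z_1^2$, then method B halves $z_1$ at each step and $r_{i+1}=r_i/4$ for $i\ge1$. The same happens when the non-concave function $2z_1^2-z_2$ is minimized over successive linearizations of $z_1^2-z_2\ge0$, which is Meyer's method A.

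## 3. Applications to Related Algorithms

### 3.1 A Penalty Method.

The restarts in theorem 1.4 are made from limits of infinite sequences. We now give a method that solves one quadratic program per step and attains the conclusion $y^*\in M(y^*)$ with no continuity or regularity hypothesis. Its iterates need not be feasible.

Slack variables of the kind used here appear in [9] and [15]. The exactness of penalties for concave constraints is known from Bertsekas and Ozdaglar [16]. What is added is the convergence of the sequence and its rate.

Let $F$ be bounded. By adding bounds that hold on $F$, we may assume that $S$ is bounded; this does not change $\Gamma(y)$ for $y\in F$. Write $a_k(z)\ge0$ for the affine constraints and $g_j(z)\ge0$ for the others, and consider

$$\text{I}_\rho:\qquad\text{minimize }\varphi(z)+\rho\tau\quad\text{subject to } z\in S,\ \ \tau\ge0,\ \ g_j(z)+\tau\ge0\text{ for all } j.$$

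**Method P:**

(a) Take any $y_0\in F$, and set $\rho=1$.

(b) Apply method $B_1$ to $\text{I}_\rho$, starting at $(y_0,0)$. Denote the iterates by $(y_i,\tau_i)$ and the decrease of the objective at step $i$ by $\Delta_i$.

(c) If at some step $\tau_{i+1}>0$ and $\Delta_i<\tau_i$, double $\rho$ and return to (b).

**THEOREM 3.1:** For every problem of the form I with $F$ non-empty and bounded, $\rho$ is doubled only finitely often. In the last run, $(y_i,\tau_i)$ converges to a point $(y^*,0)$, where $y^*\in F$ solves $L_0(y^*)$. The distances $\delta_i$ to the limit satisfy $\delta_i^{1/i}\to0$. If $\varphi'$ and $u'$ are locally Lipschitz, then $\delta_{i+1}=O(\delta_i^2)$.

PROOF: By monotonicity, $\rho\tau_i\le\varphi(y_0)-\min_S\varphi$, so every run is bounded. Consider a step with $\tau_{i+1}>0$. The multiplier of $\tau\ge0$ vanishes, and (5) and (6) give multipliers $\lambda,\nu\ge0$ with

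$$\varphi'(y_i)+(y_{i+1}-y_i)^T=\lambda\cdot g'(y_i)+\nu\cdot a',\qquad\sum_j\lambda_j=\rho+\tau_{i+1}-\tau_i,$$

$$\Delta_i\ge\sum_j\lambda_j\big(g_j(y_i)+\tau_i\big)+\nu\cdot a(y_i).$$

Suppose that $\rho\to\infty$, and consider the steps that cause the doublings. Along a subsequence $y_i\to\bar y$, the support of $\nu$ is constant, and $\lambda/\rho\to\mu$ with $\sum_j\mu_j=1$. Since $\tau_i\to0$, we have $\bar y\in F$. The $a_k'$ in the support of $\nu$ are linearly independent, so $\nu/\rho$ is bounded, and we may assume that $\nu/\rho\to\pi$.

The convex function $\psi=\mu\cdot g+\pi\cdot a$ then has zero gradient at $\bar y$. Hence $\psi\ge\psi(\bar y)\ge0$ everywhere. Eventually $\lambda\ge\rho\mu/2$, $\nu\ge\rho\pi/2$ and $\rho\geq 2$, so that

$$\Delta_i\ge\tfrac\rho2\big(\psi(y_i)+\tau_i\big)\ge\tau_i.$$

This contradicts the test in (c).

Every feasible point of $\text{I}_\rho$ is regular, as is seen by increasing $\tau$. By theorem 2.2, the last run converges at the stated rates to a K-T point $(y^*,\tau^*)$ of $\text{I}_\rho$. At each step of that run either $\tau_{i+1}=0$ or $\tau_i\le\Delta_i$. Since $\Delta_i\to0$, we get $\tau^*=0$. Restricting the linear subproblem at $(y^*,0)$ to $\tau=0$ shows that $y^*$ solves $L_0(y^*)$. ∎

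### 3.2 Step-Size Methods.

For polynomial data, concavity of the objective may be dropped at the cost of a slower rate.

**THEOREM 3.2:** Let $F$ be bounded, let the $u_j$ be convex polynomials, and let $\varphi$ be any polynomial, all of degree at most $d$, where $d\ge2$. Suppose that $\{y_i\}\subset F$ satisfies

$$\varphi(y_{i+1})\le\varphi(y_i)-e(y_i)^2/K$$

for a positive constant $K\ge\sup_Fe$. Then at most $Nd^{Cn}K/\varepsilon$ indices have $e(y_i)\ge\varepsilon$, where $C$ is an absolute constant.

PROOF: See the Appendix. ∎

The estimates in the proof of theorem 2.3 of [2] show that Meyer's algorithms C, D and E decrease $\varphi$ by at least a constant multiple of $\min\{e(y_i),e(y_i)^2\}$. They therefore satisfy the hypothesis. So do method A and the Frank–Wolfe method on a polytope with exact line search, which do at least as well as algorithm D. The general bound for the Frank–Wolfe method with a smooth nonconvex objective has order $1/\varepsilon^2$ [17].

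## 4. Generalizations

Only the inequalities (1) and (2) were used in lemmas 1.1–1.3. These lemmas therefore continue to apply to method $B_0$ when $y_{i+1}$ is replaced by any feasible point that is at least as good, provided the sequence stays bounded. They also apply when $-\varphi$ and the $u_j$ are finite convex functions that are not differentiable, and arbitrary subgradients are used.

As in [2, section 4], we may also settle for a fixed fraction $\alpha\in(0,1]$ of the decrease:

$$\varphi(y_{i+1})\le\varphi(y_i)-\alpha e_i. \tag{1'}$$

**THEOREM 4.1:** If (1) is replaced by (1′), lemmas 1.1 and 1.2 remain true. Thus $r_{i+1}\le(1-\alpha+o(1))r_i$ when the certificates are bounded. Lemma 1.3 holds with its bound multiplied by $1+8/\alpha^3$.

PROOF: The first two lemmas use (1) only to ensure that $\varphi(y_i)$ decreases and $e_i\to0$.

In the third, inequality (4) still holds for $k<l$ in the same class. Together with (1′) it implies $\alpha^2e_k/2<e_l<8e_k$. If a class has $p\ge2$ members, of which $k$ is the first and $l$ the last, then

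$$(p-1)\alpha^3e_k/2\le\varphi(y_k)-\varphi(y_l)<\sqrt{2e_ke_l}<4e_k.$$

Hence $p<1+8/\alpha^3$. ∎

This permits quasi-concave objectives, as in theorem 2.2 of [2].

**THEOREM 4.2:** In problem I let $F$ be bounded. Instead of concavity, assume that $\varphi$ is quasi-concave on $E^n$ and that $\varphi'\ne0$ on $F$. Then the limiting value of method $B_0$ is one of at most $N$ numbers that do not depend on $y_0$. If all accumulation points are regular, then $r_{i+1}\le qr_i$ for some $q<1$ and all large $i$.

PROOF: Let $y,z\in F$ and $t=\varphi'(y)(z-y)/\|\varphi'(y)\|$. By quasi-concavity, $\varphi\le\varphi(y)$ on the half-space $\{x\mid\varphi'(y)(x-y)\le0\}$.

If $\varphi(z)>\varphi(y)$, then $z$ lies at distance $t>0$ from this half-space. Hence $\varphi(z)-\varphi(y)$ is at most a constant multiple of $t$.

If $t<0$, the ball of radius $|t|$ about $z$ lies in the half-space. Since $\varphi'$ is continuous and non-zero on the compact set $F$, there are $c,t_0>0$ such that a step of length $t'\le t_0$ from any point of $F$ along its gradient raises $\varphi$ by at least $ct'$. Hence $\varphi(y)-\varphi(z)\ge c\min(|t|,t_0)$.

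As $|t|$ is bounded, there is therefore $\kappa\ge1$ such that

$$\varphi(z)-\varphi(y)\le\kappa\,\varphi'(y)(z-y)\quad\text{if }\varphi(z)>\varphi(y),$$

$$\varphi(y)-\varphi(z)\ge\kappa^{-1}\varphi'(y)(y-z)\quad\text{if } t\le0.$$

Take $X=F$ and consider the vectors $\kappa\lambda_i$, with $\lambda_i$ from (5). The second inequality gives (1′) with $\alpha=\kappa^{-2}$. The first, together with convexity of $u$ and $u\ge0$ on $F$, gives $\varphi(z)-\varphi(y_i)\le\kappa\lambda_i\cdot u(z)$ for all $z\in F$. This is (2) with $\eta_i=\kappa e(y_i)\to0$.

The proof of boundedness in lemma 2.1 is unchanged, and theorem 4.1 applies. ∎

## APPENDIX

The following error bound for concave inequalities is known (see [16] and [18]). A short proof is included for completeness.

**LEMMA A.1:** Let $c_1,\dots,c_p$ be concave and continuously differentiable on $E^n$, let $H=\max(0,c_1,\dots,c_p)$, and suppose that $H(\bar y)=0$. There is $\kappa$ such that every $y$ near $\bar y$ lies within $\kappa H(y)$ of a zero of $H$.

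PROOF: We claim that there is $\theta>0$ with the following property. If $x$ is near $\bar y$ and $H(x)>0$, then every convex combination of the gradients $c_j'(x)$ with $c_j(x)=H(x)$ has norm greater than $\theta$.

Otherwise there are points $x_k\to\bar y$ with $H(x_k)>0$ and a common set of maximal indices, and limiting weights $\mu$ on that set with $\mu\cdot c'(\bar y)=0$. Then $\bar y$ maximizes the concave function $\mu\cdot c$. This gives $0\ge\mu\cdot c(\bar y)\ge\mu\cdot c(x_k)=H(x_k)>0$, which proves the claim.

Let $z$ minimize $H(x)+\theta\|x-y\|$. Then $\|z-y\|\le H(y)/\theta$, so $z$ is near $\bar y$. If $H(z)>0$, the claim and the separation theorem give a unit direction in which $H$ has derivative less than $-\theta$. This contradicts minimality, so $H(z)=0$. ∎

The next lemma is a quantitative Sard theorem in the spirit of Yomdin [19]. Its bound involves neither the size of the domain nor the size of the multipliers. We use three standard facts.

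1. The zero set in $E^k$ of a polynomial of degree at most $g$ has at most $(2g)^k$ connected components [20].
2. The degrees of the irreducible components of the complex zero set of $p$ polynomials of degree at most $g$ sum to at most $g^p$. Linear projection does not increase degree [21].
3. A semi-algebraic set has a semi-algebraic section over its projection. A semi-algebraic function of one variable is continuously differentiable and monotone on each of finitely many intervals, which cover all but finitely many points of its domain [22].

The deformation in the first step of the proof is borrowed from the critical point method [23]. The last step is a crude form of Cartan's estimate for polynomials.

**LEMMA A.2:** Let $\varphi$ and $u_j$ $(j\in J)$ be polynomials on $E^n$ of degree at most $d$, where $d\ge2$ and $|J|\le n$. For $\varepsilon>0$, let $A_J(\varepsilon)$ be the set of values $\varphi(y)$ at points where, for some $\lambda\ge0$,

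$$u_j(y)\ge0\ \ (j\in J),\qquad\varphi'(y)=\sum_{J}\lambda_ju_j'(y),\qquad\sum_{J}\lambda_ju_j(y)\le\varepsilon.$$

Then $A_J(\varepsilon)$ can be covered by $D_0=d^{C_0n}$ intervals of length $\varepsilon$, where $C_0$ is an absolute constant.

PROOF: Let $x=(y,a,b,c)\in E^p$, where $p=n+2|J|+1\le3n+1$. Let $Q(t,x)$ be the sum of the squares of all components of

$$\varphi(y)-t,\qquad u_j(y)-b_j^2,\qquad\varphi'(y)-\sum a_j^2u_j'(y),\qquad\sum a_j^2b_j^2+c^2-\varepsilon.$$

Then $\deg Q\le4d$, and $A:=A_J(\varepsilon)$ is the projection of $\{Q=0\}$ on the $t$-axis. By fact 1, $A$ is a union of at most $(8d)^{p+1}$ intervals. It suffices to show that every bounded open interval $I\subset A$ has length at most $d^{O(n)}\varepsilon$.

*Step 1: a section of low degree.* For $\nu>0$ let $Q_\nu=Q+\nu\sum_lx_l^{4d+2}$, and let $Z_\nu$ be the set of complex $(t,x)$ at which $\nabla_xQ_\nu=0$. The leading term in $x$ of the $l$-th equation is a non-zero multiple of $x_l^{4d+1}$. For fixed $t$ the solutions therefore form a bounded complex algebraic set, which must be finite. Hence $\dim Z_\nu\le1$.

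By fact 2, for each $j$ some non-zero polynomial $P_{\nu j}(t,b_j)$ of degree at most $D:=(4d+1)^p$ vanishes on $Z_\nu$. Taking its real or imaginary part, we obtain a non-zero real polynomial vanishing at the real points of $Z_\nu$. Normalize the coefficients, and let $\nu\to0$ along a sequence for which $P_{\nu j}\to P_j\ne0$ for every $j$.

For $t\in A$, let $x_\nu$ minimize $Q_\nu(t,\cdot)$ over $E^p$. Comparison with a zero of $Q(t,\cdot)$ shows that $x_\nu$ is bounded and that $Q(t,x_\nu)\to0$. Any accumulation point satisfies $Q(t,x)=0$ and $P_j(t,b_j)=0$ for all $j$. By fact 3, these equations have a semi-algebraic solution $x(t)$ on $A$, continuously differentiable except at finitely many points.

*Step 2: some $b_j$ changes rapidly.* Differentiating $t=\varphi(y(t))$ on $I$ gives

$$1=\sum a_j^2\,u_j'(y)\dot y=2\sum_{b_j\ne0}a_j^2b_j^2\,\frac{\dot b_j}{b_j}.$$

Since $\sum a_j^2b_j^2\le\varepsilon$, there are an index $j$ and a semi-algebraic set $T\subset I$ of measure at least $|I|/n$ on which $b_j\ne0$ and $|\dot b_j/b_j|\ge1/(2\varepsilon)$. Put $\chi=\log|b_j|$ on $T$.

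*Step 3: this cannot continue for long.* Write $P_j(t,\beta)=\sum_kp_k(t)\beta^k$, omitting the $p_k$ that vanish identically. Together the $p_k$ have at most $D^2$ complex roots. Let $\delta=1/(4nD^2)$, and remove from $T$ the points within $\delta|I|$ of the real part of a root. The remaining set $T'$ has measure at least $|I|/(2n)$.

For $t,t'\in T'$ and any root $\zeta$, we have $|t-\zeta|\le(1+1/\delta)|t'-\zeta|$. So each $\log|p_k|$ varies on $T'$ by at most $\omega:=D\log(1+1/\delta)$.

At $t\in T'$ the non-zero terms $p_k(t)b_j^k$ sum to zero. The largest in modulus is thus at most $D$ times the second largest. Hence, for some $k<l$,

$$\left|\chi(t)-\frac{\log|p_k(t)|-\log|p_l(t)|}{l-k}\right|\le\log D.$$

There are at most $D^2$ such pairs, so $\chi(T')$ has measure at most $D^2(2\omega+2\log D)\le4D^2\omega$.

The polynomial $P_j(\cdot,\beta)$ is non-zero for all but finitely many $\beta$. With finitely many exceptions, therefore, each value of $\chi$ is taken at most $2D$ times. By change of variables,

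$$\frac{|I|}{4n\varepsilon}\le\int_{T'}|\dot\chi|\,dt\le8D^3\omega.$$

Thus $|I|\le32nD^3\omega\,\varepsilon=d^{O(n)}\varepsilon$. ∎

**PROOF OF THEOREMS 2.4(ii) AND 3.2:** Suppose that $y\in F$ and $e(y)\le\varepsilon$. By linear programming duality and Carathéodory's theorem, $\varphi(y)\in A_J(\varepsilon)$ for one of the $N$ sets $J$. Hence the values $\varphi(y_i)$ with $\varepsilon'\le e(y_i)<2\varepsilon'$ lie in $ND_0$ intervals of length $2\varepsilon'$.

In theorem 2.4 these values are at least $\varepsilon'$ apart, so there are at most $3ND_0$ of them. Since $e(y_i)\le R$, summation over $\varepsilon'=2^k\varepsilon\le R$ gives the stated count.

In theorem 3.2 they are at least $\varepsilon'^2/K$ apart, and only $\varepsilon'\le K$ need be considered. There are thus at most $3ND_0K/\varepsilon'$ of them. Summation gives $6ND_0K/\varepsilon$.

It remains to bound the ratio in theorem 2.4. We may assume that all $r_i$ are positive. Let $J$ be the support of infinitely many $\lambda_i$, and put $\xi(t)=\inf\{\varepsilon>0\mid t\in A_J(\varepsilon)\}$. This function is semi-algebraic where it is finite, and $\xi(\varphi(y_i))\le e_i\to0$ for the indices with support $J$. By fact 3, it is finite and non-decreasing on an open interval with left end $\varphi^*$.

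For large $i$ with support $J$ and every $\varepsilon>e_i$, we therefore have $(\varphi^*,\varphi(y_i)]\subset A_J(\varepsilon)$. Lemma A.2 gives $r_i\le D_0e_i$, and so $r_{i+1}\le(1-1/D_0)r_i$. Every large index has a support that occurs infinitely often, which completes the proof. ∎

The first example shows that the exponent in theorem 2.4(i) cannot be lowered when the dimension is unrestricted.

EXAMPLE: Fix $m$ and an integer $b\ge2$, and put $T=b^m$ and $B=2mT$. For $0\le k<T$ let $a_1(k),\dots,a_m(k)$ be the digits of $k$ in base $b$, and set $\mu_{kj}=B^{a_j(k)}$.

Take affinely independent points $y_0,\dots,y_T$ in $E^T$. An affine function may be prescribed freely at these points. Let $\varphi$ be affine with $\varphi(y_i)=-i$, and define affine functions $w_{kj}$ as follows.

- For $i\ge k$, put $w_{kj}(y_i)=(k+1-i)/m$ for every $j$.
- For $i<k$, choose one $j$ with $a_j(k)>a_j(i)$ and put $w_{kj}(y_i)=k+1-i$. For the other $j$, put $w_{kj}(y_i)=0$.

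Then $\sum_jw_{kj}=\varphi+k+1$. Define the convex functions $u_j=\max_k w_{kj}/\mu_{kj}$.

At $y_i$ with $i<T$, the term $k=i$ equals $1/(m\mu_{ij})$. Every other term is at most $T/(B\mu_{ij})$, which is half as large. At $y_T$ the term $k=T-1$ is the unique maximum. So each $u_j$ is affine near each $y_i$. Convolution with a smooth symmetric probability density of small support makes $u_j$ smooth and convex without changing it near these points.

For $i<T$ we now have $\Gamma(y_i)=\{z\mid w_{ij}(z)\ge0\text{ for all }j\}$. On this set $\varphi\ge-i-1$, with equality at $y_{i+1}$. Method $B_0$ may therefore visit $y_0,\dots,y_T$ and stop there, with $e(y_i)=1$ for $i<T$.

Any multiplier at $y_i$, $i<T$, satisfies $\lambda_i\cdot u(y_i)=1$, so that $\lambda_{ij}\le m\mu_{ij}\le B^b$. We may thus take $\varepsilon=U=1$ and $\Lambda=B^b$. With $\ell=\log(\Lambda U/\varepsilon)=b\log(2mb^m)$, the number of steps is

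$$T\ge c_m(\ell/\log\ell)^m,$$

where $c_m>0$ depends only on $m$.

The second example concerns theorem 2.4(ii).

EXAMPLE: Let $d$ be even. Minimize $z_1$ over $[0,1]^n$ subject to $z_j^d\ge z_{j+1}$ for $j<n$, and $z_n^d\ge0$. Here subscripts on $y$ and $z$ denote coordinates.

Put $q_n=1-1/d$, and for $j<n$ put

$$q_j=q_{j+1}^{1/d},\qquad\beta_j=\frac{1-d+dq_j}{q_j^d}\in(0,1].$$

Let $0<y_1\le1$ and $y_{j+1}=\beta_jy_j^d$ for $j<n$. The last linearized constraint gives $z_n\ge q_ny_n$. The others then give $z_j\ge q_jy_j$ for all $j$, and equality for $j=1$ forces equality throughout.

The unique successor of $y$ is therefore $(q_1y_1,\dots,q_ny_n)$, and it satisfies the same relations as $y$. Consequently $r_{i+1}=q_1r_i$ for every $i$, where

$$q_1=(1-1/d)^{d^{1-n}}\ge1-2d^{-n}.$$
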